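# The Coulomb Limit of Repulsion: Minimax Tapering of Negative Off-Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapering remote negative samples keeps an off-policy Gaussian learner bounded. For the exponential taper of DRPO (Huo et al., 2026), the guaranteed radius is linear in the negative-to-positive mass ratio $\rho$. We determine the best radius that any taper can guarantee for almost every positive target and initialization. In action dimension $d\ge2$, with a near field of radius $r_0$ left unchanged, it is

$$
(C_d+o(1))\,r_0\,\rho^{1/d}\quad\text{as }\rho\to\infty,\qquad C_d=\frac{d^2}{d-1}\Big(\frac{d-1}{d!}\Big)^{1/d}.
$$

An explicit modification of Coulomb's law attains this value. Faster decay is worse: under any taper that is $o(r^{-d})$ at distance $r$, just $d$ negative samples can create a stable equilibrium at distance proportional to $\rho$. We compute the worst-case radius of DRPO exactly, and we characterize the rates attainable without knowing $\rho$ by an integral test. The lower bound of order $\rho^{1/d}$ extends to non-radial update rules, and the upper bound extends to networks with an affine last layer.

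## 1 Introduction

An off-policy learner is pulled toward its stored successes and pushed away from its stored failures. For a Gaussian policy, the push grows with distance, so reused failures can drive the mean to infinity. Huo et al. (2026) call this the curse of repulsion. Their method, Dynamic Remoteness-Aware Policy Optimization (DRPO), gives full weight to nearby negative samples and exponentially small weight to remote ones. They prove that the mean is ultimately confined to a ball around the positive-only target, with radius proportional to the mass ratio $\rho$. They also arrange tapers in a hierarchy in which faster tails earn stronger guarantees. We ask one question: how small can the ball be made, and by which taper?

The deciding quantity is the *flux* $r^d\omega(r)$ of a taper $\omega$ at distance $r$. Where the flux increases, the repulsive field has positive divergence. Too much repulsion of this kind destabilizes an equilibrium, and the learner slides away from it. Where the flux decreases, a few negative samples can hold the learner in place against the positive pull. Suppressing the tail too quickly therefore creates remote traps, while suppressing it too slowly lets a single sample push the learner far away.

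The two effects balance at Coulomb's law, $\omega(r)=r^{-d}$. This reverses part of the ordering suggested by the hierarchy. For $d\ge3$ and a small threshold, the reciprocal-quadratic baseline of Huo et al. has worst-case radius $\Theta(\sqrt\rho)$, whereas DRPO has worst-case radius $\Theta(\rho)$.

The contributions are: **(1)** a threshold for remote traps, with an exact formula for the radius of DRPO; **(2)** the minimax radius over all tapers, including its leading constant and a taper that attains it; and **(3)** a characterization of the rates available without tuning, together with extensions to non-radial rules and shared parameters.

## 2 Related Work

**Control of negative updates.** TOPR tapers negative samples by a truncated importance ratio (Le Roux et al., 2025), and AsymRE lowers the reward baseline (Arnal et al., 2025). Negative preference optimization slows divergence from linear to logarithmic in a logistic model (Zhang et al., 2024). Cao et al. (2026) study which off-policy updates keep the optimal policy stationary. The closest result to ours is the Gaussian boundedness theorem of Huo et al. (2026), whose model we adopt. We know of no earlier sublinear worst-case radius for this model, and of no lower bound covering all tapers.

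**Harmonic potentials and spurious equilibria.** That a Coulomb field cannot hold a charge in stable equilibrium is Earnshaw's theorem (Earnshaw, 1842). The same trace argument has been used to remove local minima in robot navigation (Connolly et al., 1990), two-layer networks (Panigrahy et al., 2017), and generative models (Unterthiner et al., 2018). Balagué et al. (2013) use the Laplacian of the kernel to constrain local minimizers of interaction energies. We borrow this idea. In our setting the positive term makes stable equilibria unavoidable, and the problem is to find the kernel that keeps all of them closest to the target. We also use standard conic duality (Shapiro, 2001) and the stable-manifold argument for avoiding saddles (see Lee et al., 2016).

## 3 Problem Setup

### 3.1 Tapered Gaussian Updates

Fix a context and a policy $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with $d\ge2$ and fixed $\Sigma\succ0$. The positive samples have weighted mean $m_+$, and we normalize their mass to one. There are finitely many negative actions $a_i$, with masses $q_i>0$ and $\sum_iq_i\le\rho$. Put

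$$
x=\Sigma^{-1/2}(\mu-m_+),\qquad z_i=\Sigma^{-1/2}(a_i-m_+),\qquad \delta_i=x-z_i,\qquad r_i=|\delta_i|.
$$

In these coordinates, the closed-loop dynamics of Huo et al. are

$$
\dot x=\Sigma^{-1}\Big(-x+\sum_iq_if(\delta_i)\Big),\qquad f(\delta)=\omega(|\delta|)\,\delta. \tag{1}
$$

A *taper* is a nonincreasing, locally Lipschitz function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$ and $\omega(r)\to0$ as $r\to\infty$. We require it to be $C^1$ on $(0,\infty)$ apart from finitely many breakpoints. Radii and offsets away from the breakpoints are *regular*. A taper *preserves the near field* $r_0$ if $\omega=1$ on $[0,r_0]$. DRPO uses

$$
\omega_{\rm Exp}(r)=\exp\{-\tfrac\beta2[r^2-r_0^2]_+\}.
$$

In the notation of Huo et al., $\beta=\lambda/c$ and $r_0^2=2(\tau-C_\Sigma)$. A threshold $\tau<C_\Sigma$ amounts to $r_0=0$ with rescaled masses.

Equation (1) reads $\dot x=-\Sigma^{-1}\nabla U(x)$, where

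$$
U(x)=\tfrac12|x|^2-\sum_iq_i\int_0^{|x-z_i|}s\,\omega(s)\,ds.
$$

At a regular offset $\delta=ru$ with $|u|=1$, the Jacobian of $f$ and its trace are

$$
J(\delta)=\omega(r)I+r\omega'(r)uu^\top,\qquad T(r)=d\,\omega(r)+r\omega'(r)=r^{1-d}\big(r^d\omega(r)\big)'. \tag{2}
$$

The map $f$ is also $C^1$ at zero, with $J(0)=I$ and $T(0)=d$.

### 3.2 The Worst-Case Radius

Call $x$ a *stable equilibrium* if its offsets are regular and

$$
x=\sum_iq_if(\delta_i),\qquad \sum_iq_iJ(\delta_i)\prec I. \tag{3}
$$

Such a point is a nondegenerate local minimizer of $U$. Let $\mathcal R_\omega(\rho)$ be the supremum of $|x|$ over all stable equilibria of all datasets with negative mass at most $\rho$.

**Proposition 3.1 (Meaning of the radius).** *Fix the negative actions and their masses. For almost every $m_+$, the trajectory from almost every initialization converges to a stable equilibrium. Moreover, $\mathcal R_\omega(\rho)$ is the least $R$ for which $\limsup_{t\to\infty}|x(t)|\le R$ holds in this almost-everywhere sense for all negative data of mass at most $\rho$.*

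(Proof: Appendix A.1.) No taper can have a sublinear bound unless a null set is discarded. A single negative sample, suitably placed, produces an equilibrium at distance $\rho\,r\omega(r)$ for any chosen $r$. For isotropic $\Sigma$, the largest such distance is exactly the standardized radius of Huo et al. That equilibrium is unstable once $\rho\,\omega(r)>1$, which leaves room for improvement.

## 4 Stable Equilibria of Tapered Updates

We first express the radius as a conic program. We then locate the decay rate at which remote traps appear and solve the program for DRPO.

### 4.1 Force and Curvature

Any set of offsets can be made an equilibrium: define $x$ by the first condition in (3) and place the samples at $z_i=x-\delta_i$. Only the mass and curvature constraints remain.

**Lemma 4.1 (Certificates for the radius).** *Let $\rho>0$. All offsets and radii below are regular.*

*(a) The radius is*

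$$
\mathcal R_\omega(\rho)=\sup\Big\{\Big|\sum_iq_if(\delta_i)\Big|:\ \sum_iq_i\le\rho,\ \ \sum_iq_iJ(\delta_i)\preceq I\Big\}.
$$

*(b) If $A,b\ge0$ satisfy*

$$
r\omega(r)\le A+b\,T(r)\quad\text{for all }r, \tag{4}
$$

*then $\mathcal R_\omega(\rho)\le A\rho+db$.*

*(c) If $\mathcal R_\omega(\rho)<\infty$, then for each unit vector $e$ there are $A\ge0$ and $M\succeq0$ such that*

$$
A\rho+\operatorname{tr}M\le\mathcal R_\omega(\rho),\qquad \langle e,f(\delta)\rangle\le A+\operatorname{tr}(MJ(\delta))\quad\text{for all }\delta. \tag{5}
$$

(Proof: Appendix A.2.) Inequality (4) charges the force of each sample partly to its mass and partly to its divergence. Stability caps the total divergence at $d$. Part (c) shows that every valid radius has a certificate of this general kind.

### 4.2 The Coulomb Threshold

**Theorem 4.2 (Fast tails create remote traps).**

***Fast decay.*** *Suppose that $T(r)\le0$ and $\omega(r)>0$ at some regular $r>0$. For every $\rho>0$, there are $d$ negative samples of total mass $\rho$ that create a stable equilibrium with*

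$$
|x|=\frac{r\omega(r)}{\sqrt d}\,\rho,\qquad \nabla^2U(x)\succeq I.
$$

*Such a radius $r$ exists whenever $\liminf_{s\to\infty}s^d\omega(s)=0$.*

***Slow decay.*** *Suppose that $-r\omega'(r)\le\bar k\,\omega(r)$ at all regular $r$, with $\bar k<d$. If $\omega(r)=\Theta(r^{-k})$ at infinity for some $k\ge1$, then $\mathcal R_\omega(\rho)=\Theta(\rho^{1/k})$ as $\rho\to\infty$.*

(Proof: Appendix A.3.) The top level of the hierarchy of Huo et al., L3, requires decay faster than every polynomial. Every taper at that level therefore has traps at distance proportional to $\rho$. Their curvature is at least that of the positive-only optimum.

The reciprocal-quadratic taper $(1+\frac\beta2[r^2-r_0^2]_+)^{-1}$ satisfies $-r\omega'\le\max\{2,\beta r_0^2\}\,\omega$. Its radius is thus $\Theta(\sqrt\rho)$ when $d\ge3$ and $\beta r_0^2<d$.

### 4.3 The Exact Radius of DRPO

**Theorem 4.3 (Exponential taper).** *For all $\rho,\beta>0$ and $r_0\ge0$,*

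$$
\mathcal R_{\rm Exp}(\rho)^2=\frac1\beta\max_{0<W\le\rho}W^2\Big\{\beta r_0^2+2\log\frac\rho W-(d-1)\Big[1-\frac1W\Big]_+\Big\}. \tag{6}
$$

*If $\rho\ge1$ and $1\le\beta r_0^2+2\log\rho\le(d+1)/2$, this equals $r_0^2+(2/\beta)\log\rho$. For every choice of $\beta$,*

$$
\mathcal R_{\rm Exp}(\rho)\ge e^{-(d-1)/2}\,r_0\,\rho. \tag{7}
$$

(Proof: Appendix A.4.) Here $W$ is the negative mass that remains after tapering. When $\log\rho$ and $\beta r_0^2$ are small relative to $d$, DRPO is much better behaved than its linear bound suggests. In fixed dimension, however, (7) shows that tuning the decay rate cannot remove the linear growth.

## 5 Minimax Remoteness-Aware Control

Dividing all negative weights by $\rho$ would bound the radius of DRPO, but it would also weaken the local feedback that tapering is meant to keep. We therefore fix $r_0>0$ and define

$$
\mathcal R^\star(\rho)=\inf\{\mathcal R_\omega(\rho):\ \omega\text{ preserves the near field }r_0\}.
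$$

### 5.1 The Coulomb Taper

Requiring equality in (4) outside the near field gives a linear differential equation. Its decaying solution leads to

$$
\omega_{\rm Coul}(r)=\min\Big\{1,\frac{P_b(r/r_0)}{P_b(1)}\Big\},\qquad P_b(s)=s^{-d}\sum_{j=0}^{d-1}\frac{(s/b)^j}{j!},\qquad b=\Big(\frac{(d-1)\rho}{d!}\Big)^{1/d}, \tag{8}
$$

with $\omega_{\rm Coul}(0)=1$. It replaces the exponential weight in DRPO and needs only an upper bound $\rho$ on the mass ratio.

**Theorem 5.1 (Minimax radius).** *Let $C_d=\frac{d^2}{d-1}\big(\frac{d-1}{d!}\big)^{1/d}$. For every $d\ge2$ and $\rho\ge1$,*

$$
r_0\,\rho^{1/d}\ \le\ \mathcal R^\star(\rho)\ \le\ \mathcal R_{\rm Coul}(\rho)\ \le\ C_d\,r_0\,\rho^{1/d}.
$$

*For each fixed $d$, the constant in the upper bound is sharp:*

$$
\lim_{\rho\to\infty}\frac{\mathcal R^\star(\rho)}{r_0\,\rho^{1/d}}=C_d.
$$

(Proof: Appendix A.5.) Stirling's formula gives $C_d<4$ and $C_d\to e$. The taper (8) is therefore within a factor of four of optimal for all $d\ge2$ and $\rho\ge1$.

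This taper follows Coulomb's law for $r_0<r\ll br_0$. Farther out, its force $r\omega(r)$ tends to a small positive constant. It thus fails level L1 of the hierarchy, which asks that the force vanish.

### 5.2 The Cost of Not Tuning

DRPO is bounded at every mass ratio without being told the ratio. Requiring one taper to serve all ratios costs slightly more than a factor $(\log\rho)^{1-1/d}$.

**Theorem 5.2 (Rates attainable by a single taper).** *Let $g:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing. There is a taper with $\mathcal R_\omega(\rho)=O(\rho^{1/d}g(\rho))$ as $\rho\to\infty$ if and only if*

$$
\int_1^\infty g(\rho)^{-d/(d-1)}\,\frac{d\rho}{\rho}<\infty.
$$

*In that case the taper can be chosen to preserve any given near field.*

(Proof: Appendix A.6.) In particular, no taper attains $O(\rho^{1/d}(\log\rho)^{1-1/d})$, while every larger power of the logarithm is attainable.

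### 5.3 Non-Radial Rules and Shared Parameters

One might try to avoid the lower bound by clipping coordinates separately or by using direction-dependent weights. For a general rule $f$ in (1), let $J$ be the symmetric part of its Jacobian, and define $\mathcal R_f$ through (3) as before. These equilibria are still exponentially stable, because $\xi^\top\Sigma\xi$ is a strict Lyapunov function for the linearization.

**Theorem 5.3 (General per-sample rules).** *Let $f:\mathbb R^d\to\mathbb R^d$ be odd, locally Lipschitz, and $C^1$ outside a closed null set. Suppose that $|f(\delta)|\le|\delta|$ everywhere and $f(\delta)=\delta$ for $|\delta|\le r_0$. Then, for every $\rho\ge1$,*

$$
\mathcal R_f(\rho)\ge\frac{r_0\,\rho^{1/d}}{3d^2}.
$$

(Proof: Appendix A.7.) The rule need not be the gradient of a loss.

The upper bound survives parameter sharing. Consider finitely many contexts $s$, each with positive mass $p_s>0$ and negative mass at most $\rho p_s$. Let the policy have a common covariance $\Sigma$ and mean $\mu(s)=V\phi(s)+v$, where the features $\phi$ may come from any network. The tapered actor update descends $\sum_sp_sU_s$, where $U_s$ is the normalized potential of context $s$. Write $\mathbb E_s$ for the average with weights proportional to $p_s$.

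**Theorem 5.4 (Shared parameters).** *Let $(A,b)$ satisfy (4). At any local minimizer of $\sum_sp_sU_s$ with regular offsets,*

$$
\Big(\mathbb E_s\big|\Sigma^{-1/2}(\mu(s)-\mu_+(s))\big|^2\Big)^{1/2}\le A\rho+db,
$$

*where $\mu_+$ is the positive-only fit of $(V,v)$ on the same features. For the taper (8) with $\rho\ge1$, the left-hand side is at most $C_dr_0\rho^{1/d}$.*

(Proof: Appendix A.8.) The bound does not depend on the number of contexts, the number of features, or their conditioning.

## 6 Numerical Comparison

Table 1 evaluates the proved bounds; we report no training experiments. Dimensions 2, 3, and 6 are those of the continuous-action tasks of Huo et al.

**Table 1.** Worst-case radius in units of $r_0$. Lower bounds are rounded down and upper bounds are rounded up.

| $d$ | $\rho$ | Any taper, at least | Coulomb taper, at most | DRPO at any rate, at least |
|---|---|---|---|---|
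| 2 | 100 | 10.0 | 28.3 | 60.6 |
| 2 | 1000 | 31.6 | 89.5 | 606.5 |
| 3 | 100 | 4.6 | 14.5 | 36.7 |
| 3 | 1000 | 10.0 | 31.3 | 367.8 |
| 6 | 100 | 2.1 | 6.8 | 8.2 |
| 6 | 1000 | 3.1 | 10.0 | 82.0 |

These comparisons are worst-case over data and initializations. The traps use negative samples far from $m_+$, and we do not claim that they are reached from an initialization at $m_+$. If the negative actions stay in a fixed bounded set as $\rho$ grows, every DRPO equilibrium lies within $O(\sqrt{\log\rho})$ of the target, and its fast tail is an advantage.

## 7 Conclusion

The linear radius of DRPO can be improved to $C_dr_0\rho^{1/d}$ by changing the taper, and asymptotically no further while the near field is preserved. The improvement requires a slower tail, since decay faster than Coulomb's law lets remote negative samples hold the learner in place. The analysis assumes frozen data, fixed covariance, and weights assigned to each sample separately, and it bounds displacement rather than reward. Categorical policies, and rules that couple the weights of different samples, are natural next cases.

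## A Proofs for the Theoretical Results

**Proof map.** Section A.1 connects stable equilibria to trajectories. Section A.2 proves the certificate lemma and gives a configuration used in several lower bounds. Sections A.3 and A.4 treat specific tails, Sections A.5 and A.6 prove the two optimality theorems, and Sections A.7 and A.8 prove the extensions.

Replacing $f(\delta)$ by $\ell f(\delta/\ell)$ multiplies the radius, the near field, and the constants in (4) by $\ell$. We use this scaling to set $r_0=1$ or $\beta=1$.

### A.1 Proof of Proposition 3.1

Since $\omega\to0$, we have $|f(\delta)|=o(|\delta|)$. Hence $U$ is coercive and the set of equilibria is compact. In the coordinate $u=\Sigma^{-1/2}\mu$, the equilibria solve

$$
\Psi(u):=u-\sum_iq_if(u-\Sigma^{-1/2}a_i)=\Sigma^{-1/2}m_+.
$$

The map $\Psi$ does not depend on $m_+$. It is locally Lipschitz, and it is $C^1$ outside a finite union $Z$ of spheres. The image $\Psi(Z)$ is null. By Sard's theorem for $C^1$ maps between spaces of equal dimension, the critical values of $\Psi$ outside $Z$ also form a null set.

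For almost every $m_+$, all equilibria are therefore regular and nondegenerate, so there are finitely many. The potential $U$ decreases strictly along nonconstant trajectories. By LaSalle's principle, each trajectory converges to an equilibrium.

The linearization $-\Sigma^{-1}\nabla^2U$ is similar to $-\Sigma^{-1/2}\nabla^2U\,\Sigma^{-1/2}$. An equilibrium that fails (3) is thus hyperbolic with a positive eigenvalue. By the stable manifold theorem, every trajectory converging to it eventually lies in a fixed $C^1$ manifold of dimension less than $d$. The field is locally Lipschitz with linear growth, so its time-$n$ maps are locally bi-Lipschitz. The preimages of this manifold for $n\in\mathbb N$ form a null set. This proves the convergence claim and the bound with $R=\mathcal R_\omega(\rho)$.

If $R<\mathcal R_\omega(\rho)$, some dataset has a stable equilibrium with $|x|>R$. By the implicit function theorem, it persists for an open set of targets $m_+$. For each such target it attracts an open set of initializations, so the bound with $R$ fails. ∎

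### A.2 Proof of Lemma 4.1

**(a)** The offsets of any stable equilibrium are feasible. Conversely, given feasible offsets, multiply all masses by $1-\varepsilon$, which makes the curvature constraint strict. With the new masses, set $x=\sum_iq_if(\delta_i)$ and $z_i=x-\delta_i$. Then (3) holds. Let $\varepsilon\downarrow0$.

**(b)** The curvature constraint gives $\sum_iq_iT(r_i)\le d$. Therefore

$$
\Big|\sum_iq_if(\delta_i)\Big|\le\sum_iq_i\big(A+bT(r_i)\big)\le A\rho+db.
$$

**(c)** Write $R=\mathcal R_\omega(\rho)$. Let $\mathcal K$ be the convex cone generated by the triples $(\langle e,f(\delta)\rangle,1,J(\delta))$, in the space of two scalars and a symmetric matrix. By (a), it is disjoint from the open convex set

$$
\mathcal O=\{(\varphi,m,H):\ \varphi>R,\ m<\rho,\ H\prec I\}.
$$

Separation gives a nonzero linear functional $\theta\varphi-Am-\operatorname{tr}(MH)$, with $M$ symmetric, that is nonpositive on $\mathcal K$ and nonnegative on $\mathcal O$. Nonnegativity on $\mathcal O$ forces $\theta\ge0$, $A\ge0$, $M\succeq0$, and $\theta R\ge A\rho+\operatorname{tr}M$. If $\theta=0$, the whole functional vanishes. We may therefore normalize $\theta=1$, which gives (5). ∎

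The proofs of (a) and (c) do not use radial symmetry, so they also apply to the rules of Theorem 5.3.

**Lemma A.1 (One shell of negatives).** *Let $r>0$ be regular with $\omega(r)>0$, and put $k=-r\omega'(r)/\omega(r)$. Suppose that $0<W\le\rho\,\omega(r)$, $c\in[0,1]$, and*

$$
kc^2\ge1-\frac1W,\qquad k(1-c^2)\ge(d-1)\Big(1-\frac1W\Big).
$$

*Then $\mathcal R_\omega(\rho)\ge Wrc$. In particular, $\rho\,\omega(r)\ge1$ implies $\mathcal R_\omega(\rho)\ge r$.*

*Proof.* Divide the mass $W/\omega(r)$ equally among the offsets $r(ce_1\pm\sqrt{1-c^2}\,e_j)$, $2\le j\le d$. Their total force is $Wrc\,e_1$. By (2), the matrix $\sum_iq_iJ(\delta_i)$ is diagonal. Its first entry is $W(1-kc^2)$, and its other entries are $W(1-k(1-c^2)/(d-1))$. All are at most one, so Lemma 4.1(a) applies. For the last claim, take $W=c=1$. ∎

### A.3 Proof of Theorem 4.2

**Fast decay.** Put mass $\rho/d$ on each offset $re_1,\dots,re_d$. By (2),

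$$
\Big|\sum_iq_if(\delta_i)\Big|=\frac{\rho\,r\omega(r)}{\sqrt d},\qquad \sum_iq_iJ(\delta_i)=\frac{\rho\,T(r)}d\,I. \tag{9}
$$

Set $x=\sum_iq_if(\delta_i)$ and $z_i=x-\delta_i$. Since $T(r)\le0$, this equilibrium has $\nabla^2U\succeq I$.

The flux $s^d\omega(s)$ is positive for small $s>0$. If its lower limit at infinity is zero, it has negative derivative at some regular $r$. There $T(r)<0$, so $\omega'(r)<0$, which forces $\omega(r)>0$.

**Slow decay.** For feasible offsets, put $w_i=q_i\omega(r_i)$. Since $T\ge(d-\bar k)\omega$, the trace constraint gives $\sum_iw_i\le d/(d-\bar k)$. Let $K=\sup_rr^k\omega(r)<\infty$. Hölder's inequality yields

$$
\sum_iw_ir_i\le\Big(\sum_iw_i\Big)^{1-1/k}\Big(\sum_iw_ir_i^k\Big)^{1/k}\le\Big(\frac d{d-\bar k}\Big)^{1-1/k}(K\rho)^{1/k}.
$$

For large $\rho$, there is a regular $r$ of order $\rho^{1/k}$ with $\rho\,\omega(r)\ge1$. Lemma A.1 gives the matching lower bound. ∎

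### A.4 Proof of Theorem 4.3

Rescale so that $\beta=1$, and put

$$
t=r_0^2,\qquad h(W)=t+2\log(\rho/W)-(d-1)[1-1/W]_+.
$$

**Upper bound.** Take feasible offsets with total force $x\ne0$, and let $e=x/|x|$. Put $w_i=q_i\omega(r_i)$ and $W=\sum_iw_i\le\rho$. Let $\mathbb E$ denote the average with weights $w_i/W$. Since $q_i\ge w_i\exp\{(r_i^2-t)/2\}$, Jensen's inequality gives

$$
\mathbb E|\delta|^2\le t+2\log(\rho/W).
$$

Both inside and outside the near field, $J(\delta)\succeq\omega(|\delta|)(I-\delta\delta^\top)$. The curvature constraint therefore implies $\mathbb E\,\delta\delta^\top\succeq(1-1/W)I$. This matrix is also positive semidefinite, so its trace on $e^\perp$ is at least $(d-1)[1-1/W]_+$. Hence

$$
|x|^2=W^2\big(\mathbb E\langle\delta,e\rangle\big)^2\le W^2\,\mathbb E\langle\delta,e\rangle^2\le W^2h(W).
$$

**Lower bound.** The function $W^2h(W)$ is positive for small $W$ and tends to zero as $W\downarrow0$. It has a maximizer $W_*\in(0,\rho]$, where its left derivative is nonnegative. The left derivative of $h$ is at most $-2/W$, so $h(W_*)\ge1$.

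For $W<W_*$, we then have $h(W)\ge1$. Set $r^2=t+2\log(\rho/W)>t$ and $c^2=h(W)/r^2\le1$. This radius is regular, with $\rho\,\omega(r)=W$ and $k=r^2$. Moreover, $kc^2\ge1$ and $k(1-c^2)=(d-1)[1-1/W]_+$. Lemma A.1 gives $\mathcal R_{\rm Exp}(\rho)^2\ge W^2h(W)$. Letting $W\uparrow W_*$ proves (6).

**Consequences.** The derivative of $W^2h(W)$, divided by $2W$, is at least $t+2\log\rho-1$ for $W<1$. For $W>1$, it equals

$$
t+2\log\frac\rho W-1-(d-1)\Big(1-\frac1{2W}\Big)\le t+2\log\rho-\frac{d+1}2.
$$

In the stated range, the maximum is thus at $W=1$.

For (7), assume $t>0$ and note that $T(r)=(d-r^2)\omega(r)$ for $r>r_0$. If $t<d$, Theorem 4.2 at $r=\sqrt d$ gives the lower bound $\rho\,e^{-(d-t)/2}$. If $t\ge d$, letting $r\downarrow r_0$ gives $\rho\,r_0/\sqrt d$. The inequality $e^{s-1}\ge s$, applied at $s=t$ and $s=d$ respectively, yields (7). ∎

### A.5 Proof of Theorem 5.1

Set $r_0=1$. Differentiation shows that

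$$
\min_{b>0}\Big\{db+\frac{\rho\,b^{1-d}}{(d-1)!}\Big\}=C_d\,\rho^{1/d}, \tag{10}
$$

with the minimum attained at the value of $b$ in (8).

**Upper bound.** The function $P_b$ is a positive combination of negative powers. It decreases to zero, so (8) is a taper that preserves the near field. Let $E(s)=\sum_{j<d}s^j/j!$. For $r>1$, the flux is $E(r/b)/P_b(1)$. Using $E'(s)=E(s)-s^{d-1}/(d-1)!$ in (2) gives

$$
b\,T(r)=r\omega(r)-A,\qquad A=\frac{b^{1-d}}{(d-1)!\,P_b(1)}\le\frac{b^{1-d}}{(d-1)!}.
$$

For $r<1$, we have $bT(r)=db\ge1$, because $\rho\ge1$ and $d!\le d^d$. Thus (4) holds. Lemma 4.1(b) and (10) give the upper bound.

**Lower bound for every $\rho$.** Let $\omega$ preserve the near field, and put $R=\rho^{1/d}$. Suppose first that $T>0$ at all regular radii below $R$. The flux is then nondecreasing on $[1,R]$, so $\omega(R)\ge1/\rho$. Lemma A.1 with $r\uparrow R$ gives $\mathcal R_\omega(\rho)\ge R$.

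Otherwise, let $r_1\in[1,R)$ be the infimum of the regular radii with $T\le0$. The same argument gives $\omega(r_1)\ge r_1^{-d}>1/\rho$. Take regular radii $r\to r_1$ with $T(r)\le0$. Eventually $W=\rho\,\omega(r)>1$, and $k\ge d$ in Lemma A.1. Both conditions of that lemma hold for

$$
c^2=\frac1d+\Big(1-\frac1d\Big)\frac1W\ \ge\ \frac1W.
$$

Therefore $\mathcal R_\omega(\rho)\ge r\sqrt W\ge rW^{1/d}$. The last expression tends to $r_1(\rho\,\omega(r_1))^{1/d}\ge R$.

**Sharp constant.** Consider any sequence $\rho\to\infty$ and tapers, depending on $\rho$ and preserving the near field, with $\mathcal R_\omega(\rho)\le K\rho^{1/d}$ for a constant $K$. It suffices to prove $\liminf\mathcal R_\omega(\rho)/\rho^{1/d}\ge C_d$.

Take $(A,M)$ from Lemma 4.1(c) with $e=e_1$. Put $S=\operatorname{tr}M$, $\gamma=M_{11}$, and $\Lambda=\lambda_{\max}(M)$. Apply (5) at $\delta=re_1$, and then at $\delta=ru$, where $u$ is a top unit eigenvector of $M$ with $\langle e_1,u\rangle\ge0$. At every regular $r$, we obtain

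$$
r\omega\le A+S\omega+\gamma\,r\omega', \tag{11}
$$

$$
0\le A+S\omega+\Lambda\,r\omega'. \tag{12}
$$

*Step 1: $M$ is asymptotically a multiple of the identity.* Letting $r\uparrow1$ in (11) gives $A+S\ge1$. Since $A\le K\rho^{1/d-1}\to0$, eventually $2S\ge1$. Put $\kappa=S/\Lambda\in[1,d]$. By (12), the function $r^\kappa(\omega(r)+A/S)$ is nondecreasing. Hence

$$
\omega(r)+A/S\ge r^{-\kappa}\ge r^{-d}\qquad(r\ge1). \tag{13}
$$

Dropping the nonpositive last term of (11) and using continuity at $r=2S$ gives $\omega(2S)\le A/S$. Together with (13), this yields $(2S)^{1-\kappa}\le4A$, so

$$
(2S)^{\kappa-1}\ge\frac{\rho^{(d-1)/d}}{4K}.
$$

Because $\kappa\le d$, it follows that $S\to\infty$. Because $S\le K\rho^{1/d}$, taking logarithms also shows that $\kappa\to d$.

Put $b=S/d$, so that $\Lambda/b\to1$. Every eigenvalue of $M$ lies between $S-(d-1)\Lambda$ and $\Lambda$. Thus $\gamma/b\to1$, $\gamma\to\infty$, and $\nu:=S/\gamma\to d$.

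*Step 2: a lower bound on $A$.* Inequality (11) is equivalent to

$$
\big(r^\nu e^{-r/\gamma}\omega(r)\big)'\ge-\frac A\gamma\,r^{\nu-1}e^{-r/\gamma}.
$$

Fix $\varepsilon>0$ and integrate from $\varepsilon\gamma$ to infinity. Since $\omega\le1$, the boundary term at infinity vanishes, and

$$
\varepsilon^\nu e^{-\varepsilon}\,\gamma\,\omega(\varepsilon\gamma)\le A\,\Gamma(\nu).
$$

Eventually $\varepsilon\gamma\ge1$. Substituting (13) and using $\gamma\le S$ gives

$$
\varepsilon^{\nu-d}e^{-\varepsilon}\gamma^{1-d}\le A\big(\Gamma(\nu)+\varepsilon^\nu\big).
$$

Let $\rho\to\infty$ and then $\varepsilon\downarrow0$. This proves $\liminf Ab^{d-1}\ge1/(d-1)!$. By (5) and (10),

$$
\mathcal R_\omega(\rho)\ge A\rho+db\ge(1-o(1))\,C_d\,\rho^{1/d}.\qquad∎
$$

### A.6 Proof of Theorem 5.2

Write $d'=d/(d-1)$.

**Necessity.** We show that for every taper there is a $\rho_0>0$ with

$$
\int_{\rho_0}^\infty\Big(\frac{\rho^{1/d}}{\mathcal R_\omega(\rho)}\Big)^{d'}\frac{d\rho}\rho<\infty. \tag{14}
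$$

The condition on $g$ follows at once. Wherever $\mathcal R_\omega(\rho)\ge s\rho$, the integrand is at most $s^{-d'}\rho^{-2}$. This settles the fast-decay case of Theorem 4.2.

In the remaining case, $T(r)>0$ at every regular $r$ with $\omega(r)>0$. Also $T(r)=0$ at any regular zero of $\omega$. The flux $y(r)=r^d\omega(r)$ is therefore nondecreasing. It follows that $\omega$ never vanishes and that $y$ is strictly increasing. For $j\ge0$, define

$$
y_j=y(2^j),\qquad \rho_j=\frac{2^{jd}}{y_{j+1}-y_j},\qquad s_j=\frac{y_j\,2^{(j+1)(1-d)}}{\sqrt d}.
$$

By (2), $y_{j+1}-y_j$ is the integral of $r^{d-1}T(r)$ over $(2^j,2^{j+1})$. The integral of $r^{d-1}$ over this interval exceeds $2^{jd}$. Some regular $r$ in the interval thus has $T(r)\le1/\rho_j$, and at this radius $r\omega(r)\ge\sqrt d\,s_j$. The configuration (9) is feasible whenever $\rho\le\rho_j$, so

$$
\mathcal R_\omega(\rho)\ge s_j\,\rho\qquad(\rho\le\rho_j).
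$$

Since $1/\rho_j\le2^d\omega(2^{j+1})\to0$, every $\rho>\rho_0$ lies in some interval $(\rho_j,\rho_{j+1}]$. This does not require the sequence to be monotone. The integral (14) is consequently at most

$$
\sum_{j\ge0}\frac{s_{j+1}^{-d'}}{\rho_j}=4^d\,d^{d'/2}\sum_{j\ge0}\frac{y_{j+1}-y_j}{y_{j+1}^{d'}}\le4^d\,d^{d'/2}\int_{y_0}^\infty y^{-d'}\,dy<\infty.
$$

**Sufficiency.** Set $r_0=1$. Let $h=\eta\,g^{-d'}$, with $\eta>0$ small enough that $h(1)\le1$ and $\int_1^\infty h(s)\,ds/s\le1$. Define $\omega=1$ on $[0,1]$ and

$$
\omega(r)=r^{-d}\Big(1+\int_1^rh(s)\,\frac{ds}s\Big)\qquad(r\ge1).
$$

For $r>1$, we have $T(r)=h(r)r^{-d}<d\,\omega(r)$, so $\omega$ is decreasing there. It is a taper, with $T>0$ and $\omega(r)\le2r^{-d}$ throughout.

Given $\rho\ge1$, put

$$
r_1=(\rho\,h(\rho))^{1/d}\le\rho,\qquad A=2r_1^{1-d},\qquad b=\frac{2r_1}{h(\rho)}.
$$

We check (4) in three cases.

- If $r\ge r_1$, then $r\omega(r)\le2r^{1-d}\le A$.
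- If $1<r<r_1$, then $h(r)\ge h(\rho)$, so $r\omega(r)\le2rT(r)/h(r)\le bT(r)$.
- If $r<\min\{1,r_1\}$, then $r\omega(r)<r_1\le bT(r)$.

Lemma 4.1(b) now gives

$$
\mathcal R_\omega(\rho)\le\frac{(2+2d)\,r_1}{h(\rho)}=(2+2d)\,\eta^{-1/d'}\rho^{1/d}g(\rho).\qquad∎
$$

### A.7 Proof of Theorem 5.3

Set $r_0=1$ and assume that $R=\mathcal R_f(\rho)$ is finite. Apply Lemma 4.1(c) to each coordinate vector $e_j$, obtaining $(A_j,M_j)$. Since $f$ is odd and $J$ is even, $|f_j|\le A_j+\operatorname{tr}(M_jJ)$ almost everywhere. Letting $\delta\to e_j$ inside the unit ball gives $A_j+\operatorname{tr}M_j\ge1$.

Let $A$ and $M$ be the averages over $j$, and put $S=\operatorname{tr}M$. Then $A\rho+S\le R$ and $A+S\ge1$, and almost everywhere

$$
|f|\le d\big(A+\operatorname{tr}(MJ)\big). \tag{15}
$$

If $S<1/2$, then $R\ge\rho/2$ and the claim follows. Assume $S\ge1/2$.

Convolve $f$ with a smooth radial probability density supported in the ball of radius $\varepsilon<1$. The result is smooth, satisfies (15) everywhere, and equals $\delta$ for $|\delta|\le1-\varepsilon$. Both it and its Jacobian have at most linear growth. For this smoothed rule, define

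$$
G(\xi)=M^{1/2}f(M^{1/2}\xi),\qquad H(\xi)=A+\operatorname{div}G(\xi)=A+\operatorname{tr}\big(MJ(M^{1/2}\xi)\big).
$$

By (15), $H\ge0$ and $|G|\le d\sqrt S\,H$. Let $L=2d\sqrt S$ and $\psi(\xi)=e^{-|\xi|/L}$. Integration by parts gives

$$
\int\psi H=A\int\psi-\int\langle\nabla\psi,G\rangle\le A\int\psi+\frac12\int\psi H.
$$

Thus $\int\psi H\le2A\,v_d\,d!\,L^d$, where $v_d$ is the volume of the unit ball.

On the ball $|\xi|<(1-\varepsilon)/\sqrt S$, we have $H=A+S\ge S$ and $\psi\ge e^{-1/(2dS)}\ge1/2$. Hence $\int\psi H\ge\frac12v_d(1-\varepsilon)^dS^{1-d/2}$. Comparing the two estimates and letting $\varepsilon\downarrow0$ yields

$$
AS^{d-1}\ge\frac1{4\,d!\,(2d)^d}\ge(3d^2)^{-d},
$$

where the last step uses $d!\le d^d/2$ and $(3/2)^d\ge2$. Finally, $R\ge A\rho$ and $R\ge S$ give $R^d\ge\rho\,AS^{d-1}$. ∎

### A.8 Proof of Theorem 5.4

Freeze the features. Let $\mathcal V$ be the space of scalar functions of $s$ spanned by the features and the constant function. As the last layer varies, $\Sigma^{-1/2}\mu(\cdot)$ ranges over $\mathcal V^d$. Define

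$$
x(s)=\Sigma^{-1/2}(\mu(s)-\mu_+(s)),\qquad N_s=\sum_i\frac{q_{s,i}}{p_s}f(\delta_{s,i}),\qquad T_s=\sum_i\frac{q_{s,i}}{p_s}T(r_{s,i}).
$$

Then $x\in\mathcal V^d$. Subtracting the first-order conditions for $\mu_+$ from those for $\mu$ gives $\mathbb E_s\langle x(s)-N_s,w(s)\rangle=0$ for every $w\in\mathcal V^d$. In particular,

$$
\mathbb E_s|x(s)|^2=\mathbb E_s\langle N_s,x(s)\rangle.
$$

For $\chi\in\mathcal V$, sum the second-order conditions in the directions $\chi e_1,\dots,\chi e_d$. This gives $\mathbb E_s[\chi(s)^2(d-T_s)]\ge0$. By (4), $|N_s|\le A\rho+bT_s$. With $R=A\rho+db$, it follows that

$$
\mathbb E_s\big[\chi(s)^2|N_s|\big]\le R\,\mathbb E_s\,\chi(s)^2\qquad(\chi\in\mathcal V).
$$

Apply this to $\chi=1$ and to each coordinate of $x$. The Cauchy–Schwarz inequality then gives

$$
\mathbb E_s|x(s)|^2\le\big(\mathbb E_s|N_s|\big)^{1/2}\big(\mathbb E_s\big[|x(s)|^2|N_s|\big]\big)^{1/2}\le R\,\big(\mathbb E_s|x(s)|^2\big)^{1/2}.
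$$

This is the stated bound. For the taper (8), the certificate in Section A.5, rescaled by $r_0$, has $R\le C_dr_0\rho^{1/d}$. ∎
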